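\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Acc}{\mathtt{Acc}}
\newcommand{\Gu}{\mathtt{Gu}}
\newcommand{\gu}{\mathtt{gu}}
\newcommand{\best}{\mathtt{best}}

\title{Simpler Proofs for Liquid Democracy with Restricted Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy, delegations are passed on from voter to voter, and a stable state need not exist. Escoffier, Gilbert and Pass-Lanneau showed that one does exist if anyone may delegate to anyone and preferences are single-peaked, symmetrical or distance-based. For the single-peaked case, which is the difficult one, they invoke a theorem on kernels of interval catch digraphs. We prove this case from scratch in a few lines, using one elimination rule and the pigeonhole principle. We also reprove their complexity and convergence results, and obtain all four hardness results from one graph. Their three-round bound for symmetrical preferences is proved for best responses that delegate directly, and we show that it can fail otherwise.
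\end{abstract}

\section{Introduction}

\emph{Liquid democracy} lets a voter cast her ballot, abstain, or hand the ballot to another voter, who has the same three options. Whoever finally casts it is her \emph{guru}. When voters have preferences over gurus, every arrangement of delegations may leave someone wishing to change. Escoffier, Gilbert and Pass-Lanneau~\cite{EGP18} proved that, when all delegations are allowed, three natural restrictions on preferences each guarantee an equilibrium. They also determined how hard it is to find a good equilibrium, and whether voters reach one by moving in turn.

This paper gives a simpler, self-contained proof of their existence theorem and of the results that accompany it. The main new step concerns single-peaked preferences. Set aside the voters who would rather abstain than vote, and give every other voter the set consisting of herself and the remaining voters she accepts as gurus. Then apply the following rule.
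\begin{quote}
\emph{While one voter's set contains another's, eliminate the first voter and erase her from all sets.}
\end{quote}
In whatever order this is done, the survivors are the gurus of an equilibrium. The reason is that $k$ non-empty intervals on $k$ points, none containing another, must all be singletons.

\section{Related Work}

Equilibria of delegation games were studied by Bloembergen, Grossi and Lackner~\cite{BGL19}. The ordinal model used here, and its link with kernels of digraphs, are due to Escoffier et al.~\cite{EGP19}. In~\cite{EGP18}, existence for single-peaked profiles is deduced from Prisner's theorem~\cite{Pri94} that interval catch digraphs have kernels. (We know Prisner's paper only through the accounts in~\cite{EGP18,FHJ22}.)

The simplest earlier proof of that theorem that we know is by Francis, Hell and Jacob~\cite[Lemma~1 and Theorem~6]{FHJ22}. They treat the larger class of reflexive interval digraphs and obtain a linear-time algorithm. Specialized to our setting, the argument chooses the voter $z$ whose interval ends first, discards $z$ and all who accept her, and finds a kernel of the rest. There are then two cases. Either $z$ is put back and independence is checked, or a lemma on the neighbors of $z$ shows that all discarded voters are already served. The algorithm therefore selects candidates in one pass and decides on them in a reverse pass. Our proof needs no extremal choice, no auxiliary lemma and no reverse pass: the kernel of the smaller instance is returned unchanged. Dropping a constraint implied by another is a standard reduction for hitting sets (see, e.g.,~\cite{Wei98}). Our observation is that the point owning the constraint can be dropped with it, and that this alone produces a kernel.

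We simplify two other parts of~\cite{EGP18}. First, its four hardness proofs use four different graphs, while we use one graph, with one added vertex for the membership problem. The literal--clause gadget and the use of cliques and cyclic rankings come from those proofs. Second, for distance-based dynamics we keep the idea of ordering voters by threshold, but replace an induction over the gurus by a single minimal choice.

The remaining ingredients are taken from~\cite{EGP18,EGP19} and are proved again, in condensed form, so that nothing is assumed. They are the kernel characterization, the path formulation, the greedy constructions, the three-round argument and the two profiles with cycling dynamics. The only outside result we use is the NP-completeness of 3-SAT~\cite{GJ79}.

\section{Notations, Settings and Overview of the Results}

\subsection{Notations and Nash-Stable Delegation Functions}

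Each voter $i\in\N=\{1,\dots,n\}$ has a strict linear order $\succ_i$ on $\N\cup\{0\}$, in which $i$ stands for voting and $0$ for abstaining. A \emph{delegation function} is any map $d:\N\to\N\cup\{0\}$. Its set of gurus is $\Gu(d)=\{i: d(i)=i\}$. The outcome $\gu(i,d)$ of voter $i$ is the guru reached from $i$ by iterating $d$, or $0$ if no guru is reached.

For $K\subseteq\N$, let $\best_i(K)$ be the element of $K\cup\{0,i\}$ that $i$ ranks highest. The function $d$ is \emph{Nash-stable}, or an \emph{equilibrium}, if $\gu(i,d)=\best_i(\Gu(d))$ for all $i$.

\subsection{Kernels and Existence of Equilibria}

Let $V=\{i: i\succ_i 0\}$. The voters outside $V$ are the \emph{abstainers}. Voter $i$ \emph{accepts} the voters in $\Acc(i)=\{j: j\succ_i i \text{ and } j\succ_i 0\}$. Thus
\begin{equation}\label{eq:vote}
\best_i(K)=i \iff i\in V \text{ and } K\cap\Acc(i)=\emptyset .
\end{equation}
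For $i\in V$, put $I_i=\{i\}\cup(\Acc(i)\cap V)$. A \emph{kernel} is a set $K\subseteq V$ that meets every $I_i$ and satisfies $K\cap I_k=\{k\}$ for all $k\in K$.

\begin{lemma}\label{lem:kernel}
The guru sets of equilibria are exactly the kernels. From a kernel, an equilibrium can be built in $O(n^2)$ time.
\end{lemma}

\begin{proof}
By~\eqref{eq:vote}, $K$ is a kernel if and only if $K=\{i:\best_i(K)=i\}$. The guru set of an equilibrium satisfies this equation. Conversely, if $K$ satisfies it, then $d(i)=\best_i(K)$ defines an equilibrium with guru set $K$.
\end{proof}

\subsection{Problems Investigated}

\paragraph{Decision and optimization.}
\textbf{MEMB} asks whether a given non-abstainer is a guru in some equilibrium. Three further problems minimize a quantity over all equilibria:
\begin{itemize}
\item \textbf{MINDIS}: the total \emph{dissatisfaction}, where that of $i$ is the number of options she ranks above $\gu(i,d)$;
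\item \textbf{MINMAXVP}: the largest \emph{voting power}, where that of a guru is the number of voters she represents, herself included;
\item \textbf{MINABST}: the number of voters with outcome $0$.
\end{itemize}

\paragraph{Dynamics.}
Starting from any delegation function, voters take turns one at a time, each infinitely often. A \emph{round} ends as soon as everyone has had a turn in it. In an \emph{improved response dynamics} (IRD), the active voter strictly improves her outcome if she can, and otherwise keeps her delegation. In a \emph{best response dynamics} (BRD), the active voter $i$ obtains $\best_i(K)$, where $K$ is the current guru set. Hence \eqref{eq:vote} tells whether she is a guru after her turn.

Several delegations may lead to the same guru, so a BRD needs a convention on ties. We call it \emph{lazy} if it is also an IRD, as in the definition of~\cite{EGP19}. We call it \emph{direct} if the active voter always sets $d(i)=\best_i(K)$. Below, ``BRD'' covers both kinds.

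\subsection{Summary of the Results}

The three classes of profiles are defined in Sections~\ref{sec:sp}--\ref{sec:db}. Running times assume that the axis, or the distances and thresholds, are given with the profile.

\begin{theorem}[Main theorem, \cite{EGP18}]\label{th:main}
Every single-peaked, symmetrical or distance-based profile has an equilibrium, and one can be found in $O(n^2)$ time. Moreover, the classification in Table~\ref{tab} holds.
\end{theorem}

\begin{table}[h]
\centering
\resizebox{\textwidth}{!}{\begin{tabular}{|l|c|c|c|c|}
\hline
Profiles & IRD & BRD & \textbf{MEMB} & \textbf{MINDIS}, \textbf{MINMAXVP}, \textbf{MINABST}\\
\hline
Single-peaked & may cycle & may cycle & $O(n^2)$ & $O(n^3)$\\
Symmetrical & may cycle & converges & always yes & NP-hard\\
Distance-based & may cycle & converges & NP-complete & NP-hard\\
\hline
\end{tabular}}
\caption{Dynamics and complexity in the three classes.}\label{tab}
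\end{table}

Theorems 2--8 below carry the same numbers as their counterparts in~\cite{EGP18}. Only one statement is narrower than there: we claim the three-round bound of Theorem~\ref{th:rounds} for direct BRD only. Example~\ref{ex:lazy} shows that this bound is false for lazy BRD.

\section{Single-Peaked Preferences}\label{sec:sp}

\subsection{Definition}

A profile is \emph{single-peaked} if $j\succ_i k$ for all voters $i,j,k$ with $j$ strictly between $i$ and $k$. Voting and abstaining may be ranked anywhere. A voter who accepts $k$ then accepts everyone between herself and $k$. So each $I_i$ is an interval of the ordered set $V$, and it contains $i$.

\subsection{Existence of Equilibrium}

\begin{theorem}\label{th:sp}
Every single-peaked profile has an equilibrium, which can be found in $O(n^2)$ time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:kernel}, it suffices to find a kernel for any family of intervals $I_i\ni i$ of a finite ordered set $V$. We use induction on $|V|$.

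If $I_j\subseteq I_i$ for some $j\ne i$, delete $i$ from $V$ and from the other intervals. A kernel of what remains meets $I_j$, hence meets $I_i$, and so is a kernel of the original family.

Otherwise the left ends are distinct, because two intervals with the same left end are nested. Then $i\mapsto\min I_i$ is a permutation of $V$ that moves no point to the right, so it is the identity. Likewise $i\mapsto\max I_i$ is the identity. Thus $I_i=\{i\}$ for all $i$, and $V$ is a kernel.

For the running time, store each interval by its ends. It takes $O(n)$ time to look for a repeated left end or a repeated right end, and to update the ends after a deletion. There are at most $n$ deletions.
\end{proof}

\begin{example}[profile from~\cite{EGP18}]\label{ex:sp}
Four voters have the following single-peaked rankings, best first:
\[
1:(2,1,3,4,0),\qquad 2:(3,4,2,1,0),\qquad 3:(2,1,3,4,0),\qquad 4:(3,4,2,1,0).
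\]
Since $I_1=\{1,2\}\subseteq I_3=\{1,2,3\}$, we delete $3$. Now $I_4=\{4\}\subseteq I_2=\{2,4\}$, so we delete $2$. The survivors form the kernel $\{1,4\}$.
\end{example}

\subsection{Equilibria and Optimization}

Write $l_i=\min I_i$ and $r_i=\max I_i$. Add two points $s=-\infty$ and $t=+\infty$, with $r_s=s$ and $l_t=t$. Let $R(a)=\min\{r_i: i\in V,\ l_i>a\}$, where $\min\emptyset=+\infty$. The \emph{auxiliary digraph} has vertex set $V\cup\{s,t\}$, and for $a<b$ it has the arc $(a,b)$ when
\[
r_a<b,\qquad a<l_b,\qquad b\le R(a).
\]
The first two inequalities say that neither of $a,b$ lies in the interval of the other. The third says that no interval lies strictly between them.

Given $K\subseteq V$, list $K\cup\{s,t\}$ in increasing order. The interval of $k\in K$ contains another member of $K$ exactly when it contains a neighbor of $k$ in the list. An interval misses $K$ exactly when it lies strictly between two consecutive entries. Therefore \emph{$K$ is a kernel if and only if the list is an $s$--$t$ path}.

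\begin{theorem}
For single-peaked profiles, $O(n^2)$ time suffices to build the auxiliary digraph and to solve \textbf{MEMB}, and $O(n^3)$ time suffices for \textbf{MINDIS}, \textbf{MINMAXVP} and \textbf{MINABST}.
\end{theorem}

\begin{proof}
Tabulate $l$, $r$, $R$ and all ranks in $O(n^2)$ time. Each arc is then tested in constant time, and \textbf{MEMB} is solved by searching forward from $s$ and backward from $t$.

Suppose that the path of an equilibrium uses the arc $(a,b)$. By single-peakedness, every voter $i$ with $a<i\le b$ has outcome $\best_i(\{a,b\}\cap\N)$. In $O(n)$ time per arc we compute the total dissatisfaction of these voters, how many of them abstain, and the numbers $\alpha(a,b)$ and $\beta(a,b)$ of them represented by $a$ and by $b$. This makes \textbf{MINDIS} and \textbf{MINABST} shortest path problems in an acyclic digraph.

A guru $b$ lying between $a$ and $c$ on the path has power $\beta(a,b)+\alpha(b,c)$. Let $F(b,c)$ be the minimum, over paths from $s$ with last arc $(b,c)$, of the largest power of an inner vertex. Then $F=0$ on arcs leaving $s$, and on the other arcs
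\[
F(b,c)=\min_{\text{arcs }(a,b)}\max\{F(a,b),\ \beta(a,b)+\alpha(b,c)\}.
\]
This takes $O(n)$ time per arc. The optimum of \textbf{MINMAXVP} is the least value of $F$ on an arc entering $t$, and the minimizers trace an optimal path.
\end{proof}

\subsection{Convergence of Dynamics}

In Example~\ref{ex:sp}, let everyone vote initially and repeat the turns $1,2,4,3$. By~\eqref{eq:vote}, the guru sets of any BRD after successive rounds are
\[
\{3\},\quad \{1\},\quad \{1,2,4\},\quad \{3,4\},\quad \{1\},\quad\dots
\]
So a BRD may cycle. Taking it lazy shows that an IRD may cycle too.

\section{Symmetrical Preference Profiles}\label{sec:sym}

\subsection{Definition, Existence of Equilibria and Membership Problem}

A profile is \emph{symmetrical} if acceptance is mutual. Acceptance then defines an undirected graph, and the kernels are the maximal independent sets of its restriction to $V$. Such a set can be grown greedily from any vertex in $O(n^2)$ time. This settles existence and \textbf{MEMB}.

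\subsection{Equilibria and Optimization}\label{sec:H}

Take a 3-SAT formula with $m$ clauses. We may assume that every variable occurs in it, and that no literal occurs in all clauses, since such a formula is trivially satisfiable. Put $M=12m$. The graph $H$ has the following vertices and edges:
\begin{itemize}
\item the two literals of each variable, joined by an edge (at most $6m$ literals in all);
\item a single clique $Q$ consisting of $M$ copies of every clause, each copy being also joined to the literals of its clause.
\end{itemize}

\begin{lemma}\label{lem:H}
(a) The true literals of a satisfying assignment form a maximal independent set of $H$.
(b) If the formula is unsatisfiable, every maximal independent set $K$ of $H$ avoids all literals of some clause $C$ and contains exactly one vertex $q$ of $Q$.
\end{lemma}

\begin{proof}
In (a), the true literals are independent and every other vertex is adjacent to one of them. In (b), the literals in $K$ are consistent, so some clause $C$ contains none of them. A copy of $C$ lies in $K$ or has a neighbor in $K$. Hence $K$ meets the clique $Q$, necessarily once.
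\end{proof}

\begin{theorem}\label{th:hard}
For symmetrical profiles, deciding whether some equilibrium has no abstention is NP-hard, and hence so is \textbf{MINABST}. Both \textbf{MINMAXVP} and \textbf{MINDIS} are NP-hard already for symmetrical profiles without abstainers.
\end{theorem}

\begin{proof}
The voters are the vertices of $H$, and each accepts exactly her neighbors. Rankings that we do not specify are arbitrary.

\textbf{MINABST.} Let the abstainers be the members of $Q$. The kernels are then the truth assignments, and the voters who abstain are the copies of the falsified clauses.

In the other two reductions there are no abstainers, so Lemma~\ref{lem:H} describes kernels.

\textbf{MINMAXVP.} Let each member of $Q$ rank the other members first. In case (a), a guru represents at most herself, her negation and $(m-1)M$ copies, which makes fewer than $mM$ voters. In case (b), $q$ represents all $mM$ members of $Q$.

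\textbf{MINDIS.} Identify $Q$ with the integers modulo $mM$. Let $p\in Q$ rank her literals first, and then $p+1,p+2,\dots,p+mM=p$. In case (a), each copy has dissatisfaction at most $2$, and each literal at most her degree. The total is at most $2mM+(6m+3mM)\le 6mM$. In case (b), each copy $p$ of $C$ is represented by $q$. Writing $q=p+h$ with $1\le h\le mM$, her dissatisfaction is at least $h$. The $M$ copies have distinct values of $h$, so the total is at least $1+\dots+M>M^2/2=6mM$.
\end{proof}

\subsection{Convergence of Dynamics}

\begin{theorem}\label{th:rounds}
For a symmetrical profile, the guru set of a BRD is constant after two rounds, and a direct BRD reaches an equilibrium within three rounds.
\end{theorem}

\begin{proof}
A voter who ends a turn as a guru remains one: by~\eqref{eq:vote}, none of her neighbors is a guru, and none can become one while she votes. So after the first round the guru set only grows. A voter who declines to vote in the second round is an abstainer or has a guru as a neighbor, and so she never votes again. Hence the guru set is a fixed set $K$ after that round. In the third round, a direct BRD sets $d(i)=\best_i(K)$ for all $i$.
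\end{proof}

A lazy BRD also converges, by Theorem~\ref{th:conv} below, but it may take longer.

\begin{example}\label{ex:lazy}
Let the acceptance graph be the path $1,2,3,4$, with no abstainers and with $4\succ_3 2$. Initially $d(1)=3$ and the others vote. Play the rounds $(4,3,1,2)$, $(1,2,3,4)$, $(1,2,3,4)$. In the first, $4$ delegates to $3$, and $3$ to $2$. In the second, $4$ votes. In the third, $3$ switches to $4$. At each of her turns voter $1$ was represented by her favorite, $2$, so she kept $d(1)=3$. She is now represented by $4$, whom she does not accept.
\end{example}

An IRD may cycle, as observed in~\cite{EGP18}. Take four non-abstainers on a cycle, numbered modulo $4$. Suppose that $i$ delegates to $i+1$ and the others vote; this state is one improving move away from everyone voting. Then $i+1$ gains by delegating to $i+2$, after which $i$ gains by voting. This is the same state shifted by one, so the moves can be repeated forever.

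\section{Distance-Based Preference Profiles}\label{sec:db}

\subsection{Definition and Existence of Equilibria}

A profile is \emph{distance-based} if there are a symmetric function $\mathit{dist}\ge0$ and thresholds $\rho_i\ge 0$ such that $i$ accepts $j\neq i$ exactly when $\mathit{dist}(i,j)\le\rho_i$. The triangle inequality is not required. The positive results use only the following consequence:
\begin{equation}\label{eq:db}
\text{if $\rho_i\le\rho_j$ and $i$ accepts $j$, then $j$ accepts $i$.}
\end{equation}
Symmetrical profiles are distance-based: use distance $1$ on edges, distance $2$ on other pairs, and thresholds $1$. So Theorem~\ref{th:hard} and the cycling IRD carry over.

\begin{theorem}
Every distance-based profile has an equilibrium, which can be found in $O(n^2)$ time.
\end{theorem}

\begin{proof}
Scan $V$ by non-decreasing threshold, and keep each voter who accepts nobody kept so far. The kept set meets every $I_i$. A kept voter accepts no earlier kept voter, and by~\eqref{eq:db} no later one. So the kept set is a kernel.
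\end{proof}

\subsection{Membership Problem}

\begin{theorem}
\textbf{MEMB} is NP-complete for distance-based profiles, even when $\mathit{dist}$ is a metric and nobody is an abstainer.
\end{theorem}

\begin{proof}
A kernel serves as a certificate. For hardness, add one voter $z$ to the graph $H$ of Section~\ref{sec:H}. Use distance $2$ on the edges of $H$, distance $3$ between $z$ and $Q$, and distance $4$ on all other pairs. This is a metric because $4\le2+2$. Give $z$ threshold $3$ and everyone else threshold $2$. Then $z$ accepts exactly $Q$, and the others accept exactly their neighbors in $H$. Thus $z$ lies in a kernel if and only if some maximal independent set of $H$ avoids $Q$. By Lemma~\ref{lem:H}, this holds if and only if the formula is satisfiable.
\end{proof}

\subsection{Convergence of Dynamics}

\begin{theorem}\label{th:conv}
For a distance-based profile, every BRD, direct or lazy, converges to an equilibrium.
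\end{theorem}

\begin{proof}
Suppose that some voters enter the guru set infinitely often, and let $i$ be one of them with least threshold. Consider a moment when $i$ enters, late enough that the voters who enter only finitely often have their final status. No member of $\Acc(i)$ is then a guru. Those with a final status never become one. The others accept $i$ by~\eqref{eq:db}, so they cannot become one while $i$ votes. Hence $i$ never leaves, a contradiction. The guru set is therefore eventually a fixed set $K$, and a direct BRD is at an equilibrium one round later.

For a lazy BRD we must also exclude endless rerouting. Call a voter \emph{restless} if she changes her delegation infinitely often. Wait until $K$ is fixed and only restless voters move, and then until each of them has moved again. Suppose that at some later time the delegation path of a restless voter reaches a guru $g$, and let $j$ be the last restless voter on it. The path from $j$ has not changed since her latest move. So $g=\best_j(K)$ and $j$ never moves again, which is absurd. Thus restless voters have outcome $0$ at all later times. As each of their moves is a strict improvement, there are none. So $d$ is eventually constant, and it is then an equilibrium because everyone still gets turns.
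\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\section{Conclusion and Future Work}

For single-peaked preferences, an equilibrium exists for an elementary reason: a voter whose interval contains another can be eliminated, and such a voter exists until nobody left accepts anybody left. The proof uses the line only for the second fact. It would be interesting to know for which other preference domains this elimination always ends in a kernel. Another question is how many rounds a lazy BRD can need on a symmetrical profile.

\end{document}
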